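# The Price of Relaxing $\ell_0$-constraints in Multilinear Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear logistic regression classifies a tensor of order $p$ with one weight vector per mode. Yang and Min impose $\ell_0$-constraints on these vectors, arguing that they select features better than $\ell_1$ and $\ell_2$ regularization. We ask how many samples this choice saves, and answer up to constant factors for Gaussian data. Suppose the true factors are $s$-sparse in dimension $d$ and the signal strength $\theta$ is small. The $\ell_0$-constrained model recovers the supports from order $\theta^{-2}s\log d$ samples, which is optimal. The best convex coordinatewise penalty needs $\min\{s\theta^{-2p},\ \theta^{-2}s^{1/p}d^{1-1/p}\}$ samples, up to a logarithm that we determine, and the elastic net attains this bound. Below the threshold, for every tuning, each global minimizer is either zero or has a factor with nearly $\min(n,d)$ nonzero entries, where $n$ is the sample size. We also find the thresholds for the lasso and for a scale of nonconvex penalties.

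## I. Introduction

Sparse logistic regression predicts a label and identifies the features responsible for it. For tensor inputs, the multilinear model restricts the coefficient to $w_1\otimes\cdots\otimes w_p$, and features are selected by making each factor sparse. This is usually done with a lasso or elastic-net penalty on the factors [2]–[4]. Yang and Min [1] use the constraints $\|w_i\|_0\le s_i$ instead. They call the model $\ell_0$-MLSR and analyze an algorithm for it, but do not prove that it selects features better.

The vector case suggests that there is little to gain. For isotropic Gaussian data and sufficiently sparse signals, $\ell_1$ methods achieve the optimal order of sample size [5], [6]. The multilinear loss, however, is unchanged when scale is moved between factors. Papalexakis et al. [7] and Cohen and Leplat [8] showed that this turns a sum of homogeneous penalties into a geometric mean. Benichoux et al. [9] found degenerate minimizers caused by a similar ambiguity in blind deconvolution. These are the closest precedents for our lower bound, but they give no sample-size thresholds.

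For sparse low-rank matrix sensing, near-optimal measurement counts are known for hard thresholding under conditions on the signal or initialization [10], and for the elastic net on the factors [11]. The latter guarantee gives recovery up to the noise level, so it is uninformative when noise dominates the signal. The lower bounds in [12], [13] concern convex functions of the full coefficient matrix, and do not apply to factor penalties. The lower bound of [14] for coordinatewise penalties uses a badly conditioned vector design, whereas our design is isotropic.

Our contributions are as follows.

(1) We prove that $\ell_0$-MLSR recovers all supports with the optimal order of sample size.

(2) We prove that every convex coordinatewise penalty needs polynomially more samples for weak signals when $p\ge2$. Below the threshold, every sparse nonzero model has a larger objective than some model orthogonal to the truth.

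(3) We prove matching upper bounds. This determines the sample complexity of the lasso, the elastic net, and the best penalty of each order $q\in(0,1]$.

## II. Symbol definitions and preliminaries

**Table I. Notation**

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $v_{(j)}$ | $j$-th largest absolute entry of $v$ |
| $\bar 1_k$ | unit vector whose first $k$ entries equal $k^{-1/2}$ |
| $c,C$ | positive constants depending only on $p,q,A$ |
| w.h.p. | with probability at least $1-Cd^{-c}$ |

**Assumption 1.** Let $p\ge2$, $1\le s\le d/2$, $0<\theta\le1$ and $A\ge1$.

(i) The true coefficient is $W^*=\theta U$, where $U=u_1\otimes\cdots\otimes u_p$. Each $u_i\in\mathbb R^d$ is a unit vector with support $S_i$ of size $s$, and $A^{-1}\le\sqrt s\,|u_{ij}|\le A$ for $j\in S_i$.

(ii) The samples $(X_t,y_t)$, $t\le n$, are independent. The entries of $X_t$ are independent standard normals, $y_t\in\{\pm1\}$, and $\Pr(y_t=1\mid X_t)=(1+e^{-\langle X_t,W^*\rangle})^{-1}$.

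**Definition 1.** For $0<q\le1$, let $\Phi_q$ consist of the even functions $\phi:\mathbb R\to[0,\infty]$ with $\phi(0)=0$ and $\phi(ax)\le a^q\phi(x)$ for $0<a\le1$.

These functions are nondecreasing on $[0,\infty)$. Every even convex function vanishing at zero lies in $\Phi_1$, and every nonnegative combination of $|x|^q$ and $x^2$ lies in $\Phi_q$.

**Definition 2.** Put $\Lambda(k)=k\log(ed/k)$ for $1\le k\le d$, and $\Lambda(k)=d$ for $k>d$. Define

$$n_0=\frac{s\log(ed)}{\theta^2},\qquad N(a,\gamma)=\max_{1\le\tau\le\theta^{-2}}\frac{\Lambda(a\tau^{1+\gamma})}{\theta^2\tau},$$

$$\gamma_q=\frac{(p-1)q}{2-q},\qquad N_q=N(s,\gamma_q),\qquad N_{\rm las}=N(s^p,2p-2).$$

When $n\ge\log(ed)$, let $K$ be the largest integer $k\le d$ with $\Lambda(k)\le n$.

Thus $K\ge\min\{d,\lfloor n/\log(ed)\rfloor\}$. The function $\Lambda$ is nondecreasing and $\Lambda(k)/k$ is nonincreasing. Since $\log(ed/k)\le\log(ed/K)\,(1+\log(K/k))$, for every $\omega>0$ we have

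$$\Lambda(k)\le C_\omega(k/K)^{1-\omega}\Lambda(K)\qquad(1\le k\le K).\tag{1}$$

## III. Constrained and penalized models

### A. Problem statement

Write $W=w_1\otimes\cdots\otimes w_p$ and

$$L(W,b)=\frac1n\sum_{t=1}^n\log\bigl(1+e^{-y_t(\langle X_t,W\rangle+b)}\bigr).$$

The $\ell_0$-MLSR problem is

$$\min\ nL(W,b)+\frac\lambda2\sum_i\|w_i\|^2\quad\text{subject to }\|w_i\|_0\le s\text{ for all }i.\tag{2}$$

Unequal positive ridge weights reduce to their geometric mean by rescaling the factors. The penalized problem is

$$\min\ J(w,b)=L(W,b)+P(w),\qquad P(w)=\sum_{i=1}^p\sum_{j=1}^d\phi_i(w_{ij}).\tag{3}$$

A problem *recovers the supports* if its minimum is attained and every global minimizer has $\operatorname{supp}w_i=S_i$ for all $i$.

### B. A family of penalties

For $0\le q\le1$ and $0<h\le1$, set $g(0)=0$ and

$$g(x)=\begin{cases}h^{1-q}|x|^q,&0<|x|\le h,\\(1-q)h+q|x|,&|x|>h.\end{cases}$$

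With $z_i=\theta^{-1/p}w_i$, consider

$$P(w)=\varepsilon\theta^2\sum_i\Bigl[\frac1s\sum_jg(\sqrt s\,z_{ij})+\nu\|z_i\|^2\Bigr].\tag{4}$$

We use three cases.

- **(a)** $q=0$ and $0\le\nu\le1$. This is an $\ell_0$ penalty with ridge. Put $(a,\gamma)=(s,0)$.
- **(b)** $0<q\le1$ and $\nu=1$. This penalty lies in $\Phi_q$, because $g(x)/x^q$ is nondecreasing for $x>0$. For $q=1$ it is the elastic net. Put $(a,\gamma)=(s,\gamma_q)$.
- **(c)** $q=1$ and $\nu=0$. This is the lasso. Put $(a,\gamma)=(s^p,2p-2)$.

## IV. Sample complexity analysis

Assumption 1 holds throughout.

### A. Sufficient sample sizes

**Theorem 1.** In each of the cases (a)–(c), there are $h,\varepsilon,C>0$, depending only on $p,q,A$, with the following property. If $n\ge C(n_0+N(a,\gamma))$, then w.h.p. problem (3) with penalty (4) recovers the supports.

*Proof.* See Appendix B.

**Theorem 2.** (i) If $n\ge Cn_0$ and $0\le\lambda\le cn\theta^{2-2/p}$, then w.h.p. $\ell_0$-MLSR recovers the supports.

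(ii) If $d\ge C$ and $n\le n_0$, every estimator of the supports fails with probability at least $1/2$ for some admissible $W^*$.

*Proof.* See Appendix C.

### B. A gap in the regularization path

**Theorem 3.** Let $0<q\le1$ and $\log(ed)\le n\le cN_q$. W.h.p., simultaneously for all $\phi_1,\dots,\phi_p\in\Phi_q$, every global minimizer of (3) satisfies

$$W=0\qquad\text{or}\qquad\max_i\|w_i\|_0>cK.\tag{5}$$

Moreover, every point violating (5) has a strictly larger objective than some point whose coefficient tensor is orthogonal to $W^*$.

*Proof.* See Appendix D.

The idea is to multiply the penalty budget by $\tau$. Repeating entries then increases the norms of $p-1$ factors by $\sqrt\tau$ each. The remaining factor can use smaller entries, and so can afford $\tau^{1+\gamma_q}$ times as many coordinates. The gain from fitting noise therefore grows faster than its cost.

For the two standard penalties, the minimizers are not even effectively sparse.

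**Theorem 4.** Let $n\ge\log(ed)$. The conclusions of Theorem 3 hold with $\|w_i\|_1^2/\|w_i\|^2$ in place of $\|w_i\|_0$, simultaneously for all $\lambda_i,\lambda_i'\ge0$, in each of these settings:

(i) $\phi_i(x)=\lambda_i|x|+\lambda_i'x^2$ and $n\le cN_1$;

(ii) $\phi_i(x)=\lambda_i|x|$, $\theta\le c$ and $n\le cN_{\rm las}$.

*Proof.* See Appendix E.

### C. Matching thresholds

**Theorem 5.** Let $d\ge C$ and $\theta\le c$. Set $N=N_q$ for the family $\Phi_q$, $N=N_1$ for the convex penalties or the elastic nets, and $N=N_{\rm las}$ for the lassos.

(i) If $n\ge C(n_0+N)$, some member of the family recovers the supports w.h.p. for each admissible $W^*$.

(ii) If $n\le c(n_0+N)$, any procedure that chooses penalties from the family, possibly using the data, and returns a global minimizer of (3) fails with probability at least $1/2$ for some admissible $W^*$.

*Proof.* See Appendix F.

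## V. Comparison of the regularizers

For $\gamma>0$, the ratio defining $N(a,\gamma)$ increases, up to constants, until $a\tau^{1+\gamma}=d$, and then decreases. This gives Table II.

**Table II. Samples needed for support recovery, omitting logarithms**

| Regularizer | Sample size |
|---|---|
| $\ell_0$ constraint or penalty | $s\theta^{-2}$ |
| Best in $\Phi_q$, with $\gamma=\gamma_q$ | $\min\{s\theta^{-2-2\gamma},\ \theta^{-2}s^{1/(1+\gamma)}d^{\gamma/(1+\gamma)}\}$ |
| Best convex penalty; elastic net | $\min\{s\theta^{-2p},\ \theta^{-2}s^{1/p}d^{1-1/p}\}$ |
| Lasso, $s^p\le d$ | $\min\{s^p\theta^{2-4p},\ \theta^{-2}(s^pd^{2p-2})^{1/(2p-1)}\}$ |
| Lasso, $s^p>d$ | $d\theta^{-2}$ |

For example, take bounded $s$ and $\theta^2=d^{-1/p}$. Then $\ell_0$-MLSR needs order $d^{1/p}\log d$ samples, while every convex coordinatewise penalty needs at least order $d$. For fixed small $\theta$, the elastic net is optimal in order, but the lasso still needs about $\min(s^p,d)$ samples. Setting $p=1$ makes all these gaps disappear.

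## VI. Conclusion

For weak signals, the preference for $\ell_0$ in [1] is justified by a polynomial saving in sample size, and the saving comes from multilinearity. Our results concern global minimizers, Gaussian data and fixed order $p$. They do not assert that the algorithm of [1] finds a global minimizer. The lower bounds for penalties do not cover selected local minimizers, subsequent thresholding, or norm-ball constraints that couple coordinates.

## Appendix: Proofs for the sample complexity analysis

### A. Probabilistic estimates

We may assume that $d$, and hence $n\ge\log(ed)$, exceeds any required constant. We adapt the sorted-norm bounds of [15], the small-ball method [16] and restricted strong convexity [17]. The standard probability inequalities used here are in [19].

Define $\|v\|_\sharp=\sum_jv_{(j)}\sqrt{\log(ed/j)}$. Then

$$\sqrt{\log(ed)}\,\|v\|\le\|v\|_\sharp\le\sqrt{\log(ed)}\,\|v\|_1,\tag{6}$$

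$$\|v\|\le r,\quad\|v\|_1\le r\sqrt k\quad\Longrightarrow\quad\|v\|_\sharp\le3r\sqrt{\Lambda(k)}.\tag{7}$$

The first inequality follows from $\|v\|_\sharp^2\ge\sum_jv_{(j)}^2\Lambda(j)$. For (7), apply Cauchy–Schwarz to the terms $j\le k$ and the $\ell_1$ bound to the rest.

Give a product $\bigotimes_i v_i$ the cost $\max_i\|v_i\|_\sharp\prod_{l\ne i}\|v_l\|$. For a tensor $Z$, let $\|Z\|_\sharp$ be the infimum of the total cost over its decompositions into sums of products. This is a norm, and (6) gives $\sqrt{\log(ed)}\,\|Z\|\le\|Z\|_\sharp$.

**Lemma 1.** For a standard Gaussian tensor $G$, the quantity $\sup_{\|Z\|_\sharp\le1}\langle G,Z\rangle$ is at most $C$ in expectation and w.h.p.

*Proof.* Let $\Gamma_k$ be the maximum of $\langle G,\bigotimes v_i\rangle$ over $k$-sparse unit vectors. Taking $1/(2p)$-nets on each support bounds $\Gamma_k$ by twice a maximum of $e^{C\Lambda(k)}$ standard normals. Since $\Lambda(k)\ge\log(ed)$, the variable $\Gamma=\max_k\Gamma_k/\sqrt{\Lambda(k)}$ satisfies $\Pr(\Gamma>x)\le d(ed)^{C-x^2/8}$ for $x^2\ge8C$.

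Split each unit vector $v_i$ into blocks $v_i^m$ containing its entries of ranks $2^m\le j<2^{m+1}$. Expand the product, and group terms by the largest block index and the first mode attaining it. Each group is a product of $2^{m+1}$-sparse vectors. Hence

$$\Bigl\langle G,\bigotimes_i v_i\Bigr\rangle\le\Gamma\sum_{i,m}\|v_i^m\|\sqrt{\Lambda(2^{m+1})}\le C\Gamma\max_i\|v_i\|_\sharp,$$

where we used $\|v_i^m\|\le2^{m/2}v_{i,(2^m)}$. ∎

Put $\psi(x)=\log\cosh(x/2)$. The loss at score $x$ equals $\log2+\psi(x)-yx/2$, and $0<\psi''\le1/4$. Write

$$\|Z,\beta\|_n^2=\frac1n\sum_t(\langle X_t,Z\rangle+\beta)^2.$$

**Lemma 2.** Fix $C_0$. W.h.p. the following hold for all $(Z,\beta)$, with $r^2=\|Z\|^2+\beta^2$.

(i) $\|Z,\beta\|_n\le C(r+\|Z\|_\sharp/\sqrt n)$.

(ii) Whenever $\|W,b\|_n\le C_0$, with constants also depending on $C_0$,

$$L(W+Z,b+\beta)-L(W,b)-\langle\nabla L(W,b),(Z,\beta)\rangle\ge c\min(r^2,r)-C\min(r,1)\frac{\|Z\|_\sharp}{\sqrt n}.$$

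(iii) $|\langle\nabla L(W^*,0),(Z,\beta)\rangle|\le C\bigl(\|Z\|_\sharp+|\beta|\sqrt{\log(ed)}\bigr)/\sqrt n$.

*Proof.* (i) For a subset $T$ of the unit ball, Chevet's inequality and Gaussian concentration give

$$\sup_T\|Z,0\|_n\le2+n^{-1/2}\,\mathbb E\sup_T\langle G,Z\rangle$$

with probability at least $1-e^{-n/2}$. Take $T=\{\|Z\|\le1,\ \|Z\|_\sharp\le\sqrt n\}$, and use Lemma 1 and homogeneity.

(ii) Consider pairs with $r=1$ and $\|Z\|_\sharp\le c_0\sqrt n$. For an absolute $c_1>0$, each satisfies $\Pr(|\langle X,Z\rangle+\beta|\ge2c_1)\ge7/8$. Apply the function $\min\{1,(|x|/c_1-1)_+\}$ to these scores. By symmetrization, contraction and Lemma 1, its expected uniform empirical deviation is at most $C(c_0+n^{-1/2})$.

For small $c_0$, the bounded differences inequality shows that w.h.p. every such pair has $|\langle X_t,Z\rangle+\beta|\ge c_1$ for at least $3n/4$ samples. By Markov's inequality, at least $3n/4$ samples have $|\langle X_t,W\rangle+b|\le2C_0$. At such a score, the first-order Taylor remainder of $\psi$ at increment $x$ is at least $c\min(x^2,|x|)$.

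Rescaling proves (ii) when $\|Z\|_\sharp\le c_0r\sqrt n$. Otherwise its right side is nonpositive for large $C$, and convexity suffices.

(iii) Condition on $x_t=\langle X_t,U\rangle$ and the labels. For weights $\epsilon_t$ determined by these variables, the component of $n^{-1}\sum\epsilon_tX_t$ orthogonal to $U$ has the law of

$$\sigma n^{-1/2}(G-\langle G,U\rangle U),\qquad\sigma^2=\frac1n\sum_t\epsilon_t^2.\tag{8}$$

If $\sigma\le1$, Lemma 1 and (6) bound its inner product with every $Z$ by $C\|Z\|_\sharp/\sqrt n$ w.h.p.

Take $\epsilon_t=\psi'(\theta x_t)-y_t/2$. Both $\epsilon_t$ and $\epsilon_tx_t$ are centered and subgaussian, so their averages are $O(\sqrt{\log(ed)/n})$ w.h.p. This controls the remaining components. ∎

Let $b_0$ minimize $L(0,\cdot)$. Define

$$\operatorname{gain}(W,b)=L(0,b_0)-L(W,b),\qquad\eta=\sqrt{\Lambda(K)/n}\le1.$$

**Lemma 3.** W.h.p. $b_0$ exists and the following hold.

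(i) For all $b$ and all $W=\rho\bigotimes v_i$ with $\rho\ge0$ and unit $v_i$,

$$\operatorname{gain}(W,b)\le\rho\zeta-c\min(\rho^2,\rho),\qquad\zeta:=\theta\prod_i|\langle u_i,v_i\rangle|+C\max_i\frac{\|v_i\|_\sharp}{\sqrt n}.$$

(ii) For all integers $1\le k_2,\dots,k_p\le K$, there is a vector $z$ with at most $K$ nonzero entries, all equal to $\pm K^{-1/2}$ and lying outside $S_1$, such that

$$\operatorname{gain}(\rho'z\otimes\bar1_{k_2}\otimes\cdots\otimes\bar1_{k_p},\,b_0)\ge c\rho'\eta\qquad(0\le\rho'\le c\eta).$$

The same holds with any mode in place of the first.

*Proof.* The labels are symmetric, so their mean satisfies $|\bar y|\le1/2$ w.h.p. Then $|b_0|\le\log3$ and

$$M:=-\nabla_WL(0,b_0)=\frac1{2n}\sum_t(y_t-\bar y)X_t.$$

Formula (8) applies with $\sqrt3/4\le\sigma\le1/2$. Since $0\le\mathbb E[y_tx_t]\le\theta/2$, w.h.p. $|\langle M,U\rangle|\le\theta+C\sqrt{\log(ed)/n}$. Thus $\langle M,Z\rangle\le\theta|\langle U,Z\rangle|+C\|Z\|_\sharp/\sqrt n$. Lemma 2(ii) at $(0,b_0)$ proves (i).

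For (ii), contract $M$ with $\bar1_{k_2},\dots,\bar1_{k_p}$. The coordinates outside $S_1$ are conditionally independent $\mathcal N(0,\sigma^2/n)$ variables. For a small absolute $c_1$, each exceeds $c_1\sqrt{\log(ed/K)/n}$ in modulus with probability at least $\frac34\sqrt{K/d}$.

The expected number that do so is at least $\frac38\sqrt{dK}$. By Chernoff's bound, at least $K/4$ do so, except with probability $e^{-c\sqrt d}$. Take a union bound over the at most $pd^{p-1}$ choices.

Choose $z$ on $\lceil K/4\rceil$ of these coordinates, with matching signs. The linear term of the gain is at least $c\rho'\eta$. The remainder is at most $C\rho'^2$, by $\psi''\le1/4$, Lemma 2(i), (7) and $\Lambda(K)\le n$. ∎

### B. Proof of Theorem 1

We first localize every competitive point. We then construct a minimizer on the true supports, as in the primal–dual witness method [5], and control its entries by leaving out one direction at a time (compare [18]).

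Let $n\ge\delta^{-2}(n_0+N(a,\gamma))$. The constants $h,r_0,\varepsilon,\delta$ will be chosen small in that order. The constants $c,C$ may depend on $h$, but not on the other three; $C_\varepsilon$ may also depend on $\varepsilon$. By (6),

$$\|v\|_\sharp/\sqrt n\le\delta\theta\|v\|_1/\sqrt s.\tag{9}$$

**Step 1: localization.** Put $w_i^*=\theta^{1/p}u_i$. Then $P(w^*)\le3p\varepsilon\theta^2$. Lemma 2(i) gives $\|W^*,0\|_n\le C$, so $J(w^*,0)\le C$.

Suppose $J(w,b)\le J(w^*,0)$, and define

$$\tau=1+\frac{P(w)}{\varepsilon\theta^2}\le\frac C{\varepsilon\theta^2},\qquad\rho=\frac{\|W\|}\theta,\qquad r^2=\|W-W^*\|^2+b^2.$$

For any $i$, the vector $v=z_i\prod_{l\ne i}\|z_l\|$ has norm $\rho$. We claim that

$$\|v\|_1\le C\sqrt{a\tau^{1+\gamma}}\,(\rho+\sqrt\tau).\tag{10}$$

In case (a), this follows from $\|v\|_0\le Cs\tau$. In case (c), it follows from $\|v\|_1\le(\tau\sqrt s)^p$. In case (b), we have $\|z_l\|^2\le\tau$ and $\sum_j|z_{ij}|^q\le C\tau s^{1-q/2}$. With $\vartheta=q/(2-q)$, Hölder's inequality gives

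$$\|v\|_1\le\Bigl(\sum_j|v_j|^q\Bigr)^{1/(2-q)}\rho^{1-\vartheta}\le C\sqrt{s\tau^{1+\gamma}}\,(\sqrt\tau)^{\vartheta}\rho^{1-\vartheta},$$

which proves (10).

We also have $\Lambda(a\tau^{1+\gamma})\le C_\varepsilon\delta^2\theta^2\tau n$. For $\tau\le\theta^{-2}$ this follows from the definition of $N$. For larger $\tau$, use the monotonicity of $\Lambda(k)/k$ and $\theta^2\tau\le C/\varepsilon$.

Put $x=\theta\sqrt\tau$, so that $\theta\le x\le C_\varepsilon$. By (7) and (10),

$$\|W\|_\sharp/\sqrt n\le C_\varepsilon\delta(r+x)x\le C_\varepsilon\delta\bigl(\min(r^2,r)+x^2\bigr).$$

Also $\|W^*\|_\sharp/\sqrt n\le\delta\theta^2$ and $|b|\sqrt{\log(ed)/n}\le\delta\theta r$. Lemma 2(ii)–(iii) now yields

$$c\min(r^2,r)+P(w)\le3p\varepsilon\theta^2+C_\varepsilon\delta\bigl(\min(r^2,r)+\theta^2+P(w)/\varepsilon\bigr).$$

For small $\varepsilon$ and then small $\delta$, this implies

$$P(w)\le4p\varepsilon\theta^2,\qquad r^2\le C\varepsilon\theta^2.\tag{11}$$

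**Step 2: removing the scaling ambiguity.** Use coordinates $\xi=(m,e_1,\dots,e_p,\beta)$, where $e_i\perp u_i$ and

$$W(\xi)=\theta m\bigotimes_i(u_i+e_i),\qquad b=\theta\beta.$$

Let $\mathcal B$ be the closed ball of radius $r_0\le1/(4A)$ about $\xi^*=(1,0,\dots,0)$. Let $\mathcal B_S$ be its subset on which $\operatorname{supp}e_i\subseteq S_i$ for all $i$.

For a point satisfying (11), write $z_i=\kappa_i(u_i+e_i)$, where $\kappa_i=\langle u_i,z_i\rangle$ and $m=\prod\kappa_i$. Orthogonal projection bounds $|m-1|$ and $|m|\|e_i\|$ by $C\sqrt\varepsilon$, so $\xi\in\mathcal B$. Flipping the signs of an even number of factors makes all $\kappa_i$ positive. In case (a), also rescale the factors to equal norms, which does not increase $J$. In every case, (11) then gives

$$\tfrac12(4pA)^{1-p}\le\kappa_i\le4pA.\tag{12}$$

Put $\sigma_i=\operatorname{sign}(u_i)/\sqrt s$ and define

$$R(\xi)=p(1-q)h+\min_{\kappa_i>0,\ \prod\kappa_i=m}\ \sum_i\bigl[q\kappa_i\langle\sigma_i,u_i+e_i\rangle+\nu\kappa_i^2(1+\|e_i\|^2)\bigr].$$

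Denote the minimizer by $\kappa(\xi)$. In case (a), use the minimizer for $\nu=1$, which is optimal for every $\nu$.

On $\mathcal B$ we have $\langle\sigma_i,u_i+e_i\rangle\in[1/(2A),2]$. In the variables $\log\kappa_i$, the problem defining $\kappa(\xi)$ is coercive and has a positive definite Hessian. Hence $\kappa(\xi)$ and $R$ are smooth functions of $m$, $\langle\sigma_i,u_i+e_i\rangle$ and $\|e_i\|^2$, which range over a fixed compact set. In particular, the gradient and Hessian of $R$ have norm at most $C$.

Choose a common lower bound $c_2\in(0,1]$ for the $\kappa_i(\xi)$ and the $\kappa_i$ in (12). It does not depend on $h$. Fix $h=c_2/(4A)$ and set

$$F(\xi)=\theta^{-2}L(W(\xi),\theta\beta)+\varepsilon R(\xi).$$

**Step 3: a growth inequality.** For $\xi\in\mathcal B_S$ and $\xi'\in\mathcal B$, put

$$\Delta=\|\xi'-\xi\|,\qquad\Omega=s^{-1/2}\sum_i\sum_{j\notin S_i}|e'_{ij}|.$$

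We claim that

$$F(\xi')\ge F(\xi)+\langle\nabla F(\xi),\xi'-\xi\rangle+c\Delta^2-C\delta\Delta\Omega.\tag{13}$$

Write $W(\xi')-W(\xi)=\theta Z$, and let $Z_2$ collect the terms of $Z$ containing at least two increments. Multilinear expansion and (9) give

$$\frac{\|Z\|_\sharp}{\sqrt n}\le C\delta\theta(\Delta+\Omega),\qquad\|Z_2\|\le C\Delta^2,\qquad\frac{\|Z_2\|_\sharp}{\sqrt n}\le C\delta\theta\Delta(\Delta+\Omega).$$

The map $\xi\mapsto(W(\xi)/\theta,\beta)$ has an isometric differential at $\xi^*$ and bounded second derivatives. For small $r_0$, the norm of $(Z,\beta'-\beta)$ therefore lies between $\Delta/2$ and $2\Delta$.

Applying these estimates to the pair $(\xi^*,\xi)$, Lemma 2(i) gives $\|W(\xi)-W^*,\theta\beta\|_n\le C\theta r_0$. Thus Lemma 2(ii) applies at $(W(\xi),\theta\beta)$. It bounds the Taylor remainder of $L$ below by $\theta^2[c\Delta^2-C\delta\Delta(\Delta+\Omega)]$.

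Lemma 2(i) and (iii), Cauchy–Schwarz and $\psi''\le1/4$ also give

$$|\langle\nabla_WL(W(\xi),\theta\beta),\theta Z_2\rangle|\le C\theta^2\bigl[r_0\Delta^2+\delta\Delta(\Delta+\Omega)\bigr].$$

The Taylor remainder of $\varepsilon R$ is at least $-C\varepsilon\Delta^2$. Adding these bounds proves (13).

**Step 4: the minimizer on the true supports.** Let $\xi^\circ$ minimize $F$ on $\mathcal B_S$. For $i\le p$ and $j\le d$, let $\xi^{ij}$ minimize it on $\mathcal B_S\cap\{e_{ij}=0\}$. Break ties lexicographically, so that $\xi^{ij}=\xi^\circ$ for $j\notin S_i$.

By Lemma 2(iii), the gradient of $F$ at $\xi^*$ along $\mathcal B_S$ has norm at most $C(\delta+\varepsilon)$. By (13), all these minimizers lie within $C(\delta+\varepsilon)<r_0$ of $\xi^*$. They are therefore critical in their respective affine subspaces.

Let $\chi_{ij}$ be the projection of the $j$-th coordinate vector onto $u_i^\perp$. Write $\partial_{ij}$ for differentiation with respect to $e_i$ in this direction. Note that $\langle\chi_{ij},e_i\rangle=e_{ij}$.

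The point $\xi^{ij}$ depends only on the labels and the projections of the $X_t$ onto

$$V=\mathbb R^{S_1}\otimes\cdots\otimes(\mathbb R^{S_i}\cap\chi_{ij}^\perp)\otimes\cdots\otimes\mathbb R^{S_p}.$$

We have $U\in V$ and $\partial_{ij}W\perp V$. Conditionally on those data, $\theta^{-2}\partial_{ij}L$ at $\xi^{ij}$ is therefore centered Gaussian with variance at most $C/(n\theta^2)$. W.h.p. all $pd$ of these derivatives have modulus at most $C\delta/\sqrt s$.

At $\xi^{ij}$ we have $\partial_{ij}\|e_i\|^2=0$, so $|\partial_{ij}R|\le C|\langle\sigma_i,\chi_{ij}\rangle|$. Consequently

$$|\partial_{ij}F(\xi^{ij})|\le\begin{cases}C\delta/\sqrt s,&j\notin S_i,\\C(\delta+\varepsilon)/\sqrt s,&j\in S_i.\end{cases}\tag{14}$$

For $j\in S_i$ with $\chi_{ij}\ne0$, apply (13) to $(\xi^{ij},\xi^\circ)$. Criticality gives

$$0\ge\frac{\partial_{ij}F(\xi^{ij})\,e^\circ_{ij}+c(e^\circ_{ij})^2}{\|\chi_{ij}\|^2}.$$

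Thus $|e^\circ_{ij}|\le1/(2A\sqrt s)$. This also holds when $\chi_{ij}=0$, since then $e^\circ_{ij}=0$.

It follows that $z_i^\circ=\kappa_i(\xi^\circ)(u_i+e_i^\circ)$ has the support and signs of $u_i$, with nonzero entries of modulus at least $2h/\sqrt s$. Since $g$ is affine in this range, the corresponding point satisfies

$$J(w^\circ,b^\circ)=\theta^2F(\xi^\circ)\le\theta^2F(\xi^*)\le J(w^*,0).$$

**Step 5: global optimality.** Suppose $J(w,b)\le J(w^\circ,b^\circ)$. Steps 1 and 2 provide coordinates $\xi\in\mathcal B$ and scales satisfying (12). Define $\Delta,\Omega$ for the pair $(\xi^\circ,\xi)$.

For all real $x$, and all $x_0\ge2h$,

$$g(x)\ge|x|-x^2/h,\qquad g(x)\ge(1-q)h+qx-(x-x_0)^2/h.$$

Apply the first inequality off the supports. On the supports, apply the second with $x=\operatorname{sign}(u_{ij})\sqrt s\,z_{ij}$ and $x_0=\kappa_i\sqrt s\,|u_{ij}+e^\circ_{ij}|$. Summing gives

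$$P(w)\ge\varepsilon\theta^2\bigl[R(\xi)+c_2\Omega-C\Delta^2\bigr].$$

Criticality and (14) give $|\langle\nabla F(\xi^\circ),\xi-\xi^\circ\rangle|\le C\delta\Omega$. By (13),

$$\theta^{-2}J(w,b)\ge F(\xi^\circ)+(c-C\varepsilon)\Delta^2+(c_2\varepsilon-C\delta)\Omega.$$

Both coefficients are positive, so $\Delta=0$. Hence $(w^\circ,b^\circ)$ is a global minimizer, and every minimizer has the same nonzero tensor. That tensor determines the supports of its factors. ∎

### C. Proof of Theorem 2

(i) Apply case (a) of Theorem 1 with $\nu=\lambda/(2\varepsilon n\theta^{2-2/p})$, noting that $N(s,0)\le n_0$. The function $nJ$ is the objective of (2) plus a positive multiple of $\sum_i\|w_i\|_0$. This sum is at most $ps$ on the feasible set and equals $ps$ at $w^\circ$. Thus $(w^\circ,b^\circ)$ solves (2), and every solution of (2) minimizes $J$.

(ii) Take factors whose nonzero entries equal $s^{-1/2}$. Fix everything except one support position of $u_1$, which leaves at least $d/2$ alternatives. Since $\psi''\le1/4$, the one-sample Kullback–Leibler divergence between two alternatives is at most $\|W-W'\|^2/8=\theta^2/(4s)$. Fano's inequality bounds the average error probability below by

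$$1-\frac{n\theta^2/(4s)+\log2}{\log(d/2)}\ge\frac12.\qquad∎$$

### D. Proof of Theorem 3

We need one consequence of the sample-size assumption and one comparison.

**Lemma 4.** Let $a\ge1$, $\gamma>0$ and $0<\delta\le1$. If $n\le\delta N(a,\gamma)$, then

$$\theta^2(K/a)^{1/(1+\gamma)}\le C_\gamma\,\delta^{1/(1+\gamma)}\eta^2.$$

*Proof.* Let $\tau$ attain the maximum in $N$. Put $k=a\tau^{1+\gamma}$ and $\tau_K=(K/a)^{1/(1+\gamma)}$.

If $k\le K$, then (1) gives $\Lambda(k)/\tau\le C_\gamma\Lambda(K)/\tau_K$. The same holds trivially if $k>K=d$. In both cases $\theta^2\tau_K\le C_\gamma\delta\eta^2$.

Otherwise $k>K$ and $K<d$, so $n<\Lambda(K+1)\le2\Lambda(K)$ and $\eta^2\ge1/2$. Moreover,

$$\Lambda(K)\le n\le\frac{\delta k\Lambda(K)}{K\theta^2\tau}.$$

Thus $K\le\delta a\theta^{-2(1+\gamma)}$, which proves the claim. ∎

**Lemma 5.** There is a constant $c_3>0$ with the following property on the event of Lemma 3. Let $W=\rho\bigotimes v_i\ne0$ and $J(w,b)\le L(0,b_0)$. Suppose that $\tau\ge1$ and $0<\mu\le1$ satisfy:

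- **(I)** $\zeta\sqrt\tau\le c_3\mu\eta$;
- **(II)** a tensor from Lemma 3(ii), with $\rho'=\rho\mu\sqrt\tau$, has a factorization $w'$ with $P(w')\le4\tau P(w)$.

Then $J(w',b_0)<J(w,b)$.

*Proof.* We have

$$0\le P(w)\le\operatorname{gain}(W,b)\le\rho\zeta-c\min(\rho^2,\rho).$$

For small $c_3$, this forces $\rho\le C\zeta$. Hence $\rho'\le Cc_3\eta$, and Lemma 3(ii) applies. Condition (I) also gives $\tau\operatorname{gain}(W,b)\le c_3\rho'\eta$. Therefore

$$J(w',b_0)-J(w,b)\le-c\rho'\eta+5c_3\rho'\eta<0.\qquad∎$$

To prove the theorem, let $n\le\delta N_q$ for a small $\delta$. Consider a point with $W\ne0$ and $\|w_i\|_0\le\delta K$ for all $i$. If $J(w,b)>L(0,b_0)$, the zero model is better. Otherwise we verify (I) and (II). The resulting tensor is orthogonal to $W^*$, because one factor vanishes on its true support.

**Choice of scale.** Put $\gamma=\gamma_q$, $\alpha=\gamma/(2+2\gamma)\in(0,1/2)$ and $v_i=w_i/\|w_i\|$. Choose $(i,k)$ maximizing $B=v_{i,(k)}k^{1-\alpha}$, and relabel the modes so that $i=1$. Then $k\le\delta K$. Define

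$$\mu=\sqrt k\,v_{1,(k)}\le1,\qquad\tau=(K/k)^{1/(1+\gamma)}.$$

For all $l,j$, we have

$$v_{l,(j)}\le Bj^{\alpha-1},\qquad B=\mu k^{1/2-\alpha}=\mu K^{1/2-\alpha}/\sqrt\tau.\tag{15}$$

**Condition (I).** By (1), $\log(ed/j)\le C(K/j)^\alpha\log(ed/K)$ for $j\le K$. Summing (15) over $j\le\delta K$ gives

$$\|v_l\|_\sharp/\sqrt n\le C\delta^{\alpha/2}\mu\eta/\sqrt\tau.$$

By (15) and Lemma 4, the signal term in $\zeta$ is at most

$$\frac{A\theta}{\sqrt s}\sum_{j\le s}v_{1,(j)}\le C\theta(K/s)^{1/(2+2\gamma)}\frac\mu{\sqrt\tau}\le C\delta^{1/(2+2\gamma)}\frac{\mu\eta}{\sqrt\tau}.$$

Thus (I) holds for small $\delta$.

**Condition (II).** Let $P_l$ be the penalty on $w_l$. For any positive integer $m$, (15) bounds the sum of squares of the entries of $v_l$ with modulus below $c_4/\sqrt k$ by

$$mc_4^2+\frac{m^{2\alpha-1}}{1-2\alpha}.$$

Choose $m$ and then $c_4$ to make this at most $1/2$. By averaging over the remaining entries, each $w_l$ with $l\ge2$ has an entry of modulus $a_l$ satisfying

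$$a_l\ge c_4\|w_l\|/\sqrt k,\qquad\phi_l(a_l)/a_l^2\le2P_l/\|w_l\|^2.$$

Set

$$k_l=\lceil\tau\|w_l\|^2/a_l^2\rceil,\qquad w_l'=\sqrt\tau\,\|w_l\|\,\bar1_{k_l}.$$

Then $k_l\le2\tau k/c_4^2\le2\delta^{2\alpha}K/c_4^2\le K$. The entries of $w_l'$ are at most $a_l$, so its penalty is at most $4\tau P_l$.

For the first mode, put $a_1=\mu\|w_1\|/\sqrt k$, the $k$-th largest modulus in $w_1$. Then $k\phi_1(a_1)\le P_1$. Take $z$ from Lemma 3(ii) and set

$$w_1'=\tau^{-\gamma/q}a_1\sqrt K\,z.$$

By Definition 1, its penalty is at most $K\tau^{-\gamma}\phi_1(a_1)\le\tau P_1$. The resulting tensor has

$$\rho'=\rho\mu\,\tau^{-\gamma/q+(1+\gamma)/2+(p-1)/2}=\rho\mu\sqrt\tau,$$

because $\gamma(1/q-1/2)=(p-1)/2$. This proves (II). The event of Lemma 3 does not depend on the penalties, so the conclusion holds for all of them simultaneously. ∎

### E. Proof of Theorem 4

Let $\delta$ denote the small constant in the hypotheses. As before, assume $W\ne0$ and $J(w,b)\le L(0,b_0)$. Suppose that

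$$k:=\max_i\|v_i\|_1^2=\|v_1\|_1^2\le\delta K.$$

We apply Lemma 5 with $\mu=1$ and $k_2=\cdots=k_p=1$. Both choices of $\tau$ below satisfy $1\le\tau\le\sqrt{K/k}$. Hence (7) and (1), with $\omega=1/3$, give

$$\tau\max_i\|v_i\|_\sharp^2/n\le C\delta^{1/6}\eta^2.$$

It remains to check the signal term in (I), and (II).

(i) Take $\tau=(K/k)^{1/p}$. By Lemma 4,

$$\tau\theta^2\langle u_1,v_1\rangle^2\le C\tau\theta^2\min(1,k/s)\le C\theta^2(K/s)^{1/p}\le C\delta^{1/p}\eta^2.$$

Set $w_1'=\tau\sqrt{k/K}\,\|w_1\|z$ and $w_l'=\sqrt\tau\,\|w_l\|\bar1_1$ for $l\ge2$. Every $\ell_1$ norm and squared Euclidean norm grows by a factor of at most $\tau$, and $\rho'=\rho\sqrt\tau$. This proves (II).

(ii) Put $k_*=\prod_i\|v_i\|_1^2\ge k$ and $\tau=\max(1,K/k_*)^{1/(2p-1)}$. Then

$$\tau\theta^2\prod_i\langle u_i,v_i\rangle^2\le C\tau\theta^2\min(1,k_*/s^p)\le C\theta^2+C\theta^2(K/s^p)^{1/(2p-1)}.$$

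Lemma 4 bounds the second term by $C\delta^{1/(2p-1)}\eta^2$. The first is at most $C\delta\eta^2$: if $K<d$, use $\eta^2\ge1/2$ and $\theta\le\delta$; if $K=d$, use $n\le\delta d/\theta^2$.

Finally, the competing tensor with $\rho'=\rho\sqrt\tau$ has entrywise $\ell_1$ norm at most

$$\rho\sqrt{\tau K}\le\tau^p\rho\sqrt{k_*}=\prod_i(\tau\|w_i\|_1).$$

It therefore has a factorization with $\|w_i'\|_1\le\tau\|w_i\|_1$ for every $i$. This proves (II). ∎

### F. Proof of Theorem 5

Part (i) is Theorem 1. For (ii), Theorem 2(ii) handles $n\le n_0$.

Suppose $n_0<n\le c(n_0+N)$ with $c\le1/2$. Then $n\le2cN\le2cd/\theta^2$, so $s\le2cd$. Also $K\ge\min(d,\lfloor s/\theta^2\rfloor)$. For sufficiently small $c$ and $\theta$, the lower bound in (5) therefore exceeds $s$. By Theorem 3 or 4, and since $\|w_i\|_0\ge\|w_i\|_1^2/\|w_i\|^2$, w.h.p. no global minimizer has the true supports. ∎
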